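# The Error Floor of Federated Graph Learning from a Budget of Sampled Aggregates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated training of a Graph Convolutional Network (GCN) with periodic neighbour sampling converges to an error floor, which can be of order $1/s$ when $s$ neighbours are sampled per node. We determine how far a budget of $\Lambda$ samplings can lower this floor, for algorithms that see neighbour features only through sampled means of fixed fan-out $s$. We consider one aggregation layer, bounded neighbourhoods in a feature space of fixed dimension, Lipschitz gradients, and graphs of unrestricted degree. For every fixed $\Lambda$ and sufficiently many labelled nodes, the optimal worst-case squared gradient norm is $\Theta(s^{-2\Lambda/(\Lambda+1)})$. For a one-unit model with any non-affine Lipschitz activation, the optimal error is, up to factors depending on $\Lambda$, the square of the activation's $(\Lambda+1)$-th modulus of smoothness at scale $s^{-\Lambda/(\Lambda+1)}$. The lower bound uses a determinantal differential operator to construct different neighbourhoods whose sampled means have exactly the same law. The matching algorithm combines the samplings with complex weights.**

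***Index Terms*—Graph Neural Network, Federated Learning, Neighbour Sampling, Minimax Lower Bound**

## I. Introduction

When a graph is spread over many devices, the embedding of a node depends on features held elsewhere. Fetching this information costs bandwidth and privacy. Du and Wu [1] therefore sample neighbours only once every $\tau$ iterations, and study how to choose $\tau$ under a budget $\Lambda$ on the number of samplings.

Their convergence bound [1, Theorem 1] contains a term proportional to the sampling variance, which no choice of $\tau$ removes. With fan-out $s$, the corresponding error floor is of order $1/s$. Averaging all $\Lambda$ samplings of a node lowers it only to $1/(\Lambda s)$. We ask how low the error can be made with the same budget.

The answer depends on what a sampling reveals. A sampled GCN uses the feature matrix $X$ only through the aggregate $P_sX$, where $P_s$ is the sampled propagation matrix of the first layer. All its embeddings, losses and gradients are computed from these aggregates. Secure aggregation over the sampled neighbours [2] also reveals only such sums. We therefore allow any algorithm that works from sampled aggregates, with unlimited computation and parameter exchange. In the one-layer setting of Sec. II, we obtain the following results.

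▷ We prove a lower bound for every Lipschitz activation. For fixed $\Lambda$, a single ReLU unit forces error $\Omega(s^{-2\Lambda/(\Lambda+1)})$ on some graphs of large degree, however many labelled nodes they have. A single tanh unit forces error $\Omega(s^{-2\Lambda})$.

▷ We give an algorithm that matches these bounds in fixed feature dimension on sufficiently large graphs. Two samplings lower the worst-case floor from $s^{-1}$ to $s^{-4/3}$, and three lower it to $s^{-3/2}$.

▷ In the same regime, $\Theta(\log s/\log\log s)$ samplings are necessary and sufficient to reach $s^{-2}$. We also show that some restriction on dimension and graph size is needed for these gains.

## II. Preliminaries

Consider a graph with features in $\mathbb R^d$ and $n$ labelled nodes. We use the mean aggregator [3], and let $z_v$ be the mean feature of the neighbours of $v$. The model is one aggregation followed by an arbitrary network, with objective
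$$F(w)=\frac1n\sum_{v\text{ labelled}} f_v(w,z_v).$$
The label and the node's own feature are absorbed into $f_v$. We write $g_v=\nabla_wf_v$ and $F_0=F(w_1)-\inf F$, where $w_1$ is the given initial point.

**Assumption 1.** *Each $g_v(w,z)$ is $L$-Lipschitz in $w$ and $L_e$-Lipschitz in $z$.*

**Assumption 2.** *For all $w$, $\frac1n\sum_v\|g_v(w,z_v)-\nabla F(w)\|^2\le\sigma^2$.*

**Assumption 3.** *The features of the neighbours of each labelled node lie in a ball of radius 1.*

The first two assumptions follow [1], except that we measure input perturbations on the aggregate. The counterpart of the floor in [1] is then $L_e^2/s$.

In one **sampling**, every node independently draws $s$ neighbours uniformly with replacement, and the mean of their features is reported. Let $Y_{v,1},\dots,Y_{v,\Lambda}$ be the reports for $v$ in $\Lambda$ independent samplings. An **algorithm with budget $\Lambda$** is any randomized rule that computes $\hat w$ from the graph, the losses, all reports and the identities of the sampled neighbours. Its **error** is $\mathbb E\|\nabla F(\hat w)\|^2$. This class contains periodic sampling with any mini-batches and any online choice of intervals.

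Our lower bounds use the **one-unit model** with an $L_e$-Lipschitz activation $\phi$:
$$f_v(w,z)=\frac{(Lw-\phi(z))^2}{2L},\qquad F'(w)=Lw-\frac1n\sum_v\phi(z_v).\tag{1}$$
Only an output bias is trained, so Assumption 1 holds even for ReLU.

Let $\Delta_u\phi(x)=\phi(x+u)-\phi(x)$. The $r$-th modulus of smoothness is
$$\omega_r(\phi,t)=\sup_{x,\ \|u\|\le t}\|\Delta_u^r\phi(x)\|.$$
It satisfies $\omega_r(\phi,jt)\le j^r\omega_r(\phi,t)$ for positive integers $j$. Throughout,
$$k=\Lambda+1,\qquad m=\Lambda s,$$
and $c$ denotes a positive constant that depends only on its subscripts and may change between occurrences.

## III. Neighbour Sampling under a Budget

We first give the lower bound, then the algorithm, and then combine them. Proofs not given here are in the Appendix.

### A. Lower bound for all algorithms

**Theorem 1.** *Let $s,\Lambda\ge1$. In each case below, every algorithm with budget $\Lambda$ has at least the stated error for model (1) on some graph with $n$ labelled nodes. These instances satisfy Assumptions 1 to 3 with $\sigma^2,LF_0\le4L_e^2$.*

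*(a) For any $L_e$-Lipschitz $\phi:\mathbb R\to\mathbb R$ and $n\ge n_0(\phi,s,\Lambda)$:*
$$c_\Lambda\,\omega_k\big(\phi,s^{-\Lambda/k}\big)^2.$$

*(b) For $\phi(z)=L_e\max(z,0)$ and $n\ge n_0$, an absolute constant:*
$$cL_e^2\max\Big\{\frac{s^{-2\Lambda/k}}{k^{10}},\ \frac1{m^2},\ \frac1{m\ln n}\Big\}.$$

*(c) For $d\ge40m$, $n\ge n_0$ and a suitable $L_e$-Lipschitz $\phi:\mathbb R^d\to\mathbb R$: $\ cL_e^2/m$.*

The last two terms in (b) are the known rates for individually observed samples [4], [5], which we include for completeness. Part (a) and the first term in (b) are the cost of aggregation. They rest on the following lemma.

A *prior* is a distribution over feature laws $Q$. Its *report law* is obtained by drawing $Q$ and then forming $\Lambda$ means, each of $s$ independent draws from $Q$. Let $\mu$ denote the mean of $Q$.

**Lemma 2.** *Let $\phi:\mathbb R\to\mathbb R$ be continuous, $0<h\le s^{-\Lambda/k}/(8k^4)$, and $\Delta_h^k\phi(x)\ne0$. There are priors $\pi_0,\pi_1$ with identical report laws such that*
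$$|\mathbb E_{\pi_0}\phi(\mu)-\mathbb E_{\pi_1}\phi(\mu)|\ge2^{-k-1}|\Delta_h^k\phi(x)|.$$
*Under both priors, $Q$ is supported in an interval of length 1 and $\mu\in[x,x+(k+1)h]$.*

We now derive the identities behind the lemma. Give each neighbour the feature
$$(\alpha+B_1+\dots+B_k)/k,\tag{2}$$
where the $B_l$ are independent Bernoulli variables with distinct means $b_l\in[0,1]$. Then $\mu=(\alpha+|b|)/k$, where $|b|=\sum_lb_l$. Given $\alpha$, the reports are determined by $\Lambda$ counts of ones. The joint generating function of these counts at $(1+u_1,\dots,1+u_\Lambda)$ is
$$\Psi(b)=\prod_{l=1}^kR(b_l)^s,\qquad R(t)=\prod_{j=1}^\Lambda(1+u_jt).$$
The polynomial $R$ has degree less than $k$ for every $s$. We turn this fact into a differential equation.

Let $N(b)$ be the matrix of $d/dt$ on polynomials of degree less than $k$, in the basis $W_l(t)=\prod_{j\ne l}(t-b_j)$. A polynomial $p$ has coordinates $p(b_l)/W_l(b_l)$, so
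$$N_{lj}=\frac1{b_l-b_j}\quad(j\ne l),\qquad N_{ll}=\sum_{j\ne l}\frac1{b_l-b_j}.$$
For $I\subseteq[k]$, let $M_I$ be the determinant of $N$ with the rows and columns in $I$ deleted, with $M_{[k]}=1$. Let $\partial_I=\prod_{l\in I}\partial/\partial b_l$, and define
$$\mathcal A=\sum_{I\subseteq[k]}(-s)^{k-|I|}M_I(b)\,\partial_I .$$
Since $N$ is nilpotent, its characteristic polynomial is $t^k$. Hence
$$\sum_{|I|=j}M_I=0\quad(j<k),\qquad\text{so}\qquad\mathcal A[\Phi(\alpha+|b|)]=\Phi^{(k)}(\alpha+|b|)\tag{3}$$
for every smooth $\Phi$.

Next take all $u_j>0$ and put $y_l=R'(b_l)/R(b_l)$. The coordinate vector $e\ne0$ of $R$ satisfies $Ne=\operatorname{diag}(y)e$. Also $\partial_I\Psi=\Psi\prod_{l\in I}sy_l$. Expanding a determinant in principal minors gives
$$\mathcal A\Psi=s^k\det(\operatorname{diag}(y)-N)\,\Psi=0.$$
This is a polynomial identity in $u$. Therefore the probability $p_o(b)$ of each vector $o$ of counts satisfies
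$$\mathcal A\,p_o=0.\tag{4}$$

Thus $\mathcal A$ annihilates everything the algorithm observes, but acts as a $k$-th derivative on functions of the mean. In the Appendix we obtain the priors by applying its adjoint to a bump of width about $h$ in the mean. The main term has size $h^{-k}$ and the remainder has size $s^{k-1}$. They balance at $h=s^{-\Lambda/k}$.

### B. Matching algorithm

Define $a_1,\dots,a_\Lambda\in\mathbb C$ and the combined report $Z_v$ by
$$\prod_{j=1}^\Lambda(1+a_jt)=\sum_{l=0}^\Lambda\frac{t^l}{l!},\qquad Z_v=\sum_{j=1}^\Lambda a_jY_{v,j}.\tag{5}$$
The logarithm of this polynomial is $t+O(t^k)$. Comparing coefficients gives
$$\sum_ja_j=1,\qquad\sum_ja_j^l=0\quad(2\le l\le\Lambda).\tag{6}$$
So $Z_v$ has mean $z_v$, and its cumulants of orders $2,\dots,\Lambda$ vanish for every neighbourhood. For $\Lambda=2$ the weights are $(1\pm i)/2$.

To evaluate a gradient at a complex point, we first smooth it. Fix a smooth function $\zeta$ on $\mathbb R^d$ that is supported in the unit ball and equals 1 near the origin. The kernel $K(x)=(2\pi)^{-d}\int\zeta(\theta)e^{i\theta\cdot x}d\theta$ is entire. Set
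$$h=32\max\Big\{\frac{s^{-\Lambda/k}}\Lambda,\frac1{\sqrt{m\ln n}}\Big\},\qquad
\hat g_v(w)=\operatorname{Re}\int_{\mathbb R^d} g_v(w,y)\,K\Big(\frac{Z_v-y}h\Big)\frac{dy}{h^d}.\tag{7}$$
Write $\bar\omega_r=\sup_{v,w}\omega_r(g_v(w,\cdot),h)$. In particular, $\bar\omega_1\le L_eh$.

**Lemma 3.** *Under Assumptions 1 and 3, for every fixed $v,w$ and $1\le r\le k$,*
$$\|\mathbb E\hat g_v(w)-g_v(w,z_v)\|\le c_{d,r}\bar\omega_r,\qquad
\mathbb E\|\hat g_v(w)-g_v(w,z_v)\|^2\le c_dL_e^2h^2n^{1/4}.$$

**Algorithm 1: Training with combined samplings**

1. Set $T=\lfloor n^{2/3}\rfloor$. Draw labelled nodes $v_1,\dots,v_T$ uniformly without replacement.
2. Conduct $\Lambda$ samplings for these nodes. The owner of each node $v$ stores $Z_v$.
3. For $t=1,\dots,T$, set $w_{t+1}=w_t-\hat g_{v_t}(w_t)/(L\sqrt T)$.
4. Return a uniformly random one of $w_1,\dots,w_T$.

**Theorem 4.** *Under Assumptions 1 to 3, for $n\ge8$ and every $1\le r\le k$, the error of Algorithm 1 is at most*
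$$c_{d,r}\,\bar\omega_r^2+c_dL_e^2h^2n^{-1/12}+c\,(LF_0+\sigma^2)\,n^{-1/3}.$$

### C. Unified result

Consider the instances with $n$ labelled nodes that satisfy Assumptions 1 to 3 with $\sigma^2,LF_0\le4L_e^2$. Let $\mathcal E_n$ be the infimum, over algorithms with budget $\Lambda$, of the worst-case error on these instances. Let $\mathcal E_n(\phi)$ be the same quantity when the loss is (1).

**Corollary 5.** *Fix the dimension $d$.*

*(i) For every non-affine $L_e$-Lipschitz $\phi:\mathbb R\to\mathbb R$ and all sufficiently large $n$,*
$$\mathcal E_n(\phi)=\Theta_\Lambda\Big(\omega_{\Lambda+1}\big(\phi,s^{-\Lambda/(\Lambda+1)}\big)^2\Big).$$

*(ii) For $n\ge\max\{n_0,m^6\}$,*
$$\mathcal E_n=\Theta_{d,\Lambda}\Big(L_e^2\Big(s^{-2\Lambda/(\Lambda+1)}+\frac1{s\ln n}\Big)\Big).$$

*(iii) As $s\to\infty$, the least budget with $\limsup_n\mathcal E_n\le L_e^2/s^2$ is $\Theta(\ln s/\ln\ln s)$.*

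*Proof.* For (i), combine Theorem 1(a) with Theorem 4 at $r=k$. For large $n$ we have $h\le32s^{-\Lambda/k}$, and the last two terms of Theorem 4 tend to zero. The modulus is positive, since otherwise $\phi$ would be a Lipschitz polynomial and hence affine.

For (ii), combine Theorem 1(b) with Theorem 4 at $r=1$, using $n^{-1/3}\le m^{-2}\le h^2$.

The same two results place $s^2L_e^{-2}\limsup_n\mathcal E_n$ between $ck^{-10}s^{2/k}$ and $c_d\Lambda^{-2}s^{2/k}$. The first expression tends to infinity if $k\le\ln s/(6\ln\ln s)$. The second tends to zero if $k\ge2\ln s/\ln\ln s$. This proves (iii). ∎

## IV. Evaluation

Our evaluation is analytical, and we report no experiments.

### A. Floors for Common Activations

For $k\ge2$ and $t\le1$, the modulus $\omega_k(\phi,t)$ has order $t$ for ReLU. It has order $t^2$ for ELU, whose second derivative is bounded and has a jump. It has order $t^k$ when $\phi^{(k)}$ is bounded, continuous and not identically zero. Corollary 5(i) then gives Table I.

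TABLE I: Order in $s$ of the optimal error for model (1) on large graphs

| Activation | $\Lambda=1$ | $\Lambda=2$ | $\Lambda=3$ | Any fixed $\Lambda$ |
|---|---|---|---|---|
| ReLU | $s^{-1}$ | $s^{-4/3}$ | $s^{-3/2}$ | $s^{-2\Lambda/(\Lambda+1)}$ |
| ELU | $s^{-2}$ | $s^{-8/3}$ | $s^{-3}$ | $s^{-4\Lambda/(\Lambda+1)}$ |
| tanh, sigmoid, softplus | $s^{-2}$ | $s^{-4}$ | $s^{-6}$ | $s^{-2\Lambda}$ |

For comparison, run periodic sampling on the ReLU model, with each neighbourhood split equally between features $+1$ and $-1$. Use any predetermined intervals and a constant learning rate at most $1/L$. The updates are affine, so $L\,\mathbb Ew_t\to L_e\mathbb E\max(Y,0)$, where $Y$ is one report. By Khintchine's inequality this limit is at least $L_e/\sqrt{8s}$. Since $F'(w)=Lw$, the limiting error is at least $L_e^2/(8s)$ for every budget. Averaging the $\Lambda$ reports only replaces $s$ by $\Lambda s$.

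### B. Impact of Assumptions

**Aggregation.** If the sampled features are revealed individually, they form $m$ reports of fan-out 1. Theorem 4 then gives a floor of order $m^{-2}$. For fixed $\Lambda$, aggregation therefore costs a factor $\Theta(s^{2/(\Lambda+1)})$ in the worst case. Theorem 1 does not cover protocols that change the fan-out, reweight individual neighbours or compute exact aggregates.

**Depth.** The hard graphs are disjoint stars. On a star, three mean-aggregation ReLU layers with unit weights output $\max(z_v,0)$ at the centre. Theorem 1(b) thus also holds for a three-layer GCN that draws one first-layer aggregate per node in each sampling. We prove the upper bound for one aggregation layer only.

**Dimension and size.** Our constants depend on $d$, and (7) requires a $d$-dimensional integral. Theorem 1(c) shows that for general losses the rate $1/m$ of averaging cannot be improved once $d\ge40m$. By Corollary 5(ii), the worst-case floor is reached only when $\ln n$ is at least of order $s^{(\Lambda-1)/(\Lambda+1)}$, which is $s^{1/3}$ for two samplings. The degrees of the hard graphs grow with $n$.

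## V. Related Work

Periodic sampling was studied on one machine by Ramezani *et al.* [6], and under a federated budget by Du and Wu [1]. Guo *et al.* [7] exchange moving averages of embeddings and obtain error $O(R^{-2/3})$ as the number $R$ of rounds grows. Control variates [8] and FedGCN [9] use aggregates over entire neighbourhoods. He and Kasiviswanathan [10] reduce the bias of nested stochastic gradients by extrapolation. These works do not determine the best error for a fixed number of sampled aggregates.

The closest results are statistical. Tian *et al.* [4] and Vinayak *et al.* [5] observe $m$ coin flips from each of $n$ coins. In the regimes they treat, the optimal Wasserstein error for the distribution of the biases is of order $\max\{1/m,1/\sqrt{m\log n}\}$. For binary features the mean is a sufficient statistic, so their model cannot exhibit a cost of aggregation. Jiao and Han [11] show that, in the binomial model, the bias of an order-$r$ jackknife with bounded coefficients is governed by a modulus of order $2r$ at scale $m^{-1/2}$. Such a jackknife does not improve the exponent for ReLU. To our knowledge, neither the scale $s^{-\Lambda/(\Lambda+1)}$ nor a matching bound for all estimators has appeared before.

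Several of our tools are classical. Stefanski [12] corrects measurement error by evaluating functions at complex arguments. The weights (5) come from the zeros of the truncated exponential series, studied by Szegő [13]. The matrix $N$ is Calogero's differentiation matrix [14], and (4) was suggested by the Cauchy identity for Jack polynomials [15]. The use of two priors and moment matching follows [16], [17].

## VI. Conclusion

For one aggregation layer, fixed feature dimension and large graphs, $\Lambda$ sampled aggregates per node allow a worst-case error of order $s^{-2\Lambda/(\Lambda+1)}$ for each fixed $\Lambda$, and no less. Periodic sampling has the optimal worst-case order for one sampling, and is polynomially suboptimal for every larger fixed budget. The exact polynomial dependence on $\Lambda$, intermediate dimensions and matching algorithms for deeper networks remain open.

## Appendix

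### A. Proof of Lemma 2

**Construction.** Let $\chi_l(t)=4k\sin^2(2\pi kt)$ on $[\frac{l-1}k,\frac{l-1/2}k]$, and zero elsewhere. Each $\chi_l$ is a $C^1$ probability density with $\|\chi_l'\|_1=8k$. Put $\chi(b)=\prod_l\chi_l(b_l)$.

Let $\delta=kh$ and $\gamma=2/\delta$. Let $\lambda$ be the density of $kx+U_1+\dots+U_k+V$, with independent summands. The $U_l$ are uniform on $[0,\delta]$, and $V$ has a smooth density supported in $[0,\epsilon]$, where $\epsilon\le\delta$. Differentiating $j$ different uniform factors gives $\|\lambda^{(j)}\|_1\le\gamma^j$ for $j\le k$. Define the compactly supported signed density
$$\nu(\alpha,b)=(-1)^k\sum_Is^{k-|I|}\,\partial_I\big[M_I(b)\chi(b)\lambda(\alpha+|b|)\big].$$
For smooth $H$ and fixed $\alpha$, integration by parts gives $\int\nu H\,db=\int\chi\lambda\,\mathcal AH\,db$.

**Equal report laws.** By (4), $\int\nu\,p_o\,db=0$ for every $\alpha$ and $o$. Hence the positive and negative parts of $\nu$ have equal mass and, through (2), induce the same measure on reports. Normalize them to obtain $\pi_0$ and $\pi_1$. The support claims follow from (2) and the support of $\lambda$.

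**Different targets.** By (3), for smooth $\phi$,
$$\iint\nu\,\phi\Big(\frac{\alpha+|b|}k\Big)d\alpha\,db=\int\lambda(t)\frac{d^k}{dt^k}\phi(t/k)\,dt=\delta^{-k}\,\mathbb E\Delta_h^k\phi(x+V/k).\tag{8}$$
By uniform approximation on compact sets, the two outer expressions also agree for continuous $\phi$. For small $\epsilon$, their modulus is at least $\frac12\delta^{-k}|\Delta_h^k\phi(x)|$. In particular $\nu\neq0$. The gap between the priors is $2/\|\nu\|_1$ times this modulus, so it remains to show that $\|\nu\|_1\le2\gamma^k$.

**Norm of $\nu$.** Take $b$ in the support of $\chi$, and move each coordinate by at most $1/(8k)$ in $\mathbb C$. The coordinates stay at least $1/(4k)$ apart. Each row of $N$ then has $\ell_1$ norm at most $\rho=8k^2$, so $|M_I|\le\rho^{k-|I|}$. Cauchy's estimate gives $|\partial_JM_I(b)|\le(8k)^{|J|}\rho^{k-|I|}$. By the product rule,
$$\|\partial_J(M_I\chi)\|_1\le(16k)^{|J|}\rho^{k-|I|}.$$
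Now expand
$$(-1)^k\nu=\sum_{J\subseteq I\subseteq[k]}s^{k-|I|}\,\lambda^{(|I|-|J|)}(\alpha+|b|)\,\partial_J(M_I\chi).$$
By (3), the terms with $J=\emptyset$ sum to $\chi\lambda^{(k)}$, whose norm is at most $\gamma^k$. For the other terms, integrate first in $\alpha$ and then in $b$. Each index lies outside $I$, in $I\setminus J$, or in $J$. So these terms have total norm at most
$$(s\rho+\gamma+16k)^k-(s\rho+\gamma)^k\le2\rho\,(\gamma+2s\rho)^{k-1}.$$
The hypothesis on $h$ says that $\gamma\ge2k\rho s^{(k-1)/k}$. The ratio of the last bound to $\gamma^k$ is therefore
$$\frac{2\rho}\gamma\Big(1+\frac{2s\rho}\gamma\Big)^{k-1}\le\frac1k\Big(s^{-1/k}+\frac1k\Big)^{k-1}\le\frac e{k+1}<1.\qquad∎$$

### B. Proof of Theorem 1

**Lemma 6.** *Let $\pi_0,\pi_1$ be priors on laws that are each supported in a ball of radius 1. Suppose their report laws have total variation distance at most $1/(8n)$. Suppose also that the numbers $\theta_i=\mathbb E_{\pi_i}\phi(\mu)$ differ by at least $\Gamma>0$, and that $\operatorname{Var}_{\pi_i}\phi(\mu)\le n\Gamma^2/256$. Then every algorithm has error at least $\Gamma^2/64$ for (1) on some graph.*

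*Proof.* Take $n$ disjoint stars with labelled centres and $D$ leaves each. The centres have a fixed feature, so the reports of the leaves carry no information. Under hypothesis $i$, draw $Q_v\sim\pi_i$ independently for each star, and draw its leaf features independently from $Q_v$.

Let $\bar\phi=\frac1n\sum_v\phi(z_v)$. The root mean square of $\bar\phi-\theta_i$ is at most $\Gamma/16+L_e/\sqrt D$. Choose $D$ so large that this is at most $\Gamma/\sqrt{128}$, and that the probability of sampling any leaf twice is at most $1/8$. Chebyshev's inequality gives $\Pr_i(|\bar\phi-\theta_i|\ge\Gamma/4)\le1/8$.

The sampled identities are independent of the features. Given identities without repetition, the centres' reports are independent copies of the report law. The algorithm's inputs under the two hypotheses are therefore within total variation $1/4$. The test that selects the $\theta_i$ nearest to $L\hat w$ has error probabilities summing to at least $3/4$, and an error under $i$ implies $|L\hat w-\theta_i|\ge\Gamma/2$. Hence $\Pr_i(|L\hat w-\bar\phi|\ge\Gamma/4)\ge1/4$ for some $i$. By (1), the error averaged over the features is at least $\Gamma^2/64$. Some realization of the features attains this. ∎

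In each construction below, all leaf features lie within distance 2 of a known point $x$. Taking $w_1=\phi(x)/L$ gives $\sigma^2,LF_0\le4L_e^2$. Put $h_0=s^{-\Lambda/k}/(8k^4)$.

**Part (a).** We may assume that the modulus is positive. Choose $x$ and $0<h\le h_0$ with
$$|\Delta_h^k\phi(x)|\ge\tfrac12\omega_k(\phi,h_0)\ge\tfrac12(8k^4)^{-k}\omega_k(\phi,s^{-\Lambda/k}).$$
Apply Lemmas 2 and 6. The variance condition holds for large $n$.

**Part (b), last two terms.** We use a standard consequence of Bernstein's theorem on approximating $|t|$ [16], [17]. For every $q\ge1$, there are two probability measures on $[-1,1]$ with equal first $q$ moments whose integrals of $|t|$ differ by at least $c/q$.

Take $q=\min\{m,\lceil\log_28n\rceil\}$, and scale these measures by $\beta=\sqrt{q/(4em)}$. Use them as priors for the mean of a $\pm1$ feature. Their first moments agree, so the ReLU gap is at least $\Gamma=cL_e\beta/q$.

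The $m$ draws $\xi_j$ have density $\prod_j(1+\mu\xi_j)$ relative to the uniform law. By Cauchy–Schwarz and Parseval, the squared total variation distance is at most
$$\sum_{q<j\le m}\binom mj\beta^{2j}\le\sum_{j>q}4^{-j}\le4^{-q},$$
and it is zero if $q=m$. The variances are at most $L_e^2\beta^2=O(q^2\Gamma^2)$, which is small enough for $n\ge n_0$. Lemma 6 gives error $cL_e^2/(qm)$, and this covers both terms.

**Part (b), first term.** On the lattice $h_0\mathbb Z$, the difference $\Delta_{h_0}^2\phi$ equals $L_eh_0$ at $-h_0$ and vanishes elsewhere. For $x=-\lfloor k/2\rfloor h_0$ we obtain
$$|\Delta_{h_0}^k\phi(x)|=L_eh_0\binom{k-2}{\lfloor k/2\rfloor-1}\ge\frac{L_eh_02^{k-2}}k.$$
Lemma 2 gives a gap of at least $\Gamma=L_eh_0/(8k)=L_es^{-\Lambda/k}/(64k^5)$. The variances are at most $(L_ekh_0)^2=64k^4\Gamma^2$, so Lemma 6 applies if $n\ge2^{14}k^4$. Otherwise $\ln n\le7k$, and the third term of (b) is at least $1/(7k^2s)$, which exceeds the first.

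**Part (c).** By padding with zeros, assume $d=40m$. Greedy packing and Hoeffding's inequality give a set $\mathcal C\subset\{\pm1\}^d$ of size at least $e^{d/8}=e^{5m}$, with pairwise Hamming distances at least $d/4$. For $\varepsilon\in\mathcal C$, let $Q_\varepsilon$ be uniform on the signed basis vectors $\varepsilon_je_j$. The means $\varepsilon/d$ have norm $d^{-1/2}$ and are at least $d^{-1/2}$ apart.

The probabilities of $m$ draws are polynomials in $\varepsilon$ of degree at most $m$. On the cube these span a space of dimension at most $(ed/m)^m<e^{5m}$. So some nonzero signed measure on $\mathcal C$ annihilates all of them. Its normalized positive and negative parts are priors with equal report laws. Let $\phi$ be $L_e$ times the distance to the set of means of the second prior. The gap is at least $\Gamma=L_e/\sqrt d$, and the variances are at most $\Gamma^2$. Apply Lemma 6. ∎

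### C. Proof of Lemma 3

We drop $v$ and $w$ from the notation. By (6), $Z-z$ is unchanged when all features are translated. When studying its law, we may thus assume that a sampled feature $X$ satisfies $\|X\|\le1$.

**Size of the weights.** Let $E(t)$ be the polynomial in (5). For $|t|\le k/4$,
$$|1-e^{-t}E(t)|=\Big|\int_0^t\frac{u^\Lambda e^{-u}}{\Lambda!}du\Big|\le\frac{|t|^ke^{|t|}}{k!}\le\Big(\frac{e^{5/4}}4\Big)^k<1.$$
So $E$ has no zero in this disc, and $|a_j|\le4/k$.

**Kernels.** Let $\psi$ be entire, with $|\psi|\le A$ on the ball of radius 2 in $\mathbb C^d$. Define
$$K_\psi(x)=(2\pi)^{-d}\int\zeta(\theta)\psi(\theta)e^{i\theta\cdot x}d\theta.$$
Cauchy's estimates bound all derivatives of $\psi$ on the real unit ball. Integration by parts and Fourier inversion then give, for every $p$,
$$|K_\psi(x)|\le c_{d,p}A(1+\|x\|)^{-p},\qquad\int K_\psi=\psi(0).\tag{9}$$
If $\psi(\theta)=1+O(\|\theta\|^k)$, then the moments of $K_\psi$ of orders $1,\dots,\Lambda$ vanish. Substituting $y=z-hx$ in (7) gives
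$$\hat g=\operatorname{Re}\int g(z-hx)K_\psi(x)\,dx,\qquad\psi(\theta)=e^{i\theta\cdot(Z-z)/h}.\tag{10}$$
Since $Z$ takes finitely many values, $\mathbb E\hat g$ is given by the same formula with $\bar\psi=\mathbb E\psi$.

**Mean multiplier.** Fix $\theta\in\mathbb C^d$ with $\|\theta\|\le2$. For $|u|\le1/2$ we have $|\mathbb Ee^{u\theta\cdot X/2}-1|\le\sqrt e-1$. Hence $\log\mathbb Ee^{u\theta\cdot X/2}=\sum_{l\ge1}\kappa_lu^l$ is analytic on this disc and bounded by $-\ln(2-\sqrt e)<1.05$. It follows that $|\kappa_l|\le1.05\cdot2^l$. Each $\kappa_l$ is homogeneous of degree $l$ in $\theta$. Independence and (6) give
$$\bar\psi(\theta)=\exp\Big(s\sum_{j=1}^\Lambda\sum_{l\ge k}\kappa_l\Big(\frac{2ia_j}{sh}\Big)^l\Big).$$
By (7), $|2a_j/(sh)|\le s^{-1/k}/4$. The exponent therefore has modulus at most
$$1.05\,s\Lambda\sum_{l\ge k}(s^{-1/k}/2)^l\le1.05\,\Lambda2^{-\Lambda}<\ln2.$$
So $|\bar\psi|\le2$ on the ball, and $\bar\psi(\theta)=1+O(\|\theta\|^k)$.

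**Bias.** By taking inner products with unit vectors, we may assume that $g$ is scalar. Whitney's theorem [18] provides a polynomial $P$ of degree less than $r$ with $|g-P|\le c_{d,r}\,\omega_r(g,h)$ on the ball of radius $h$ about $z$. We claim that for all $x$,
$$|(g-P)(z-hx)|\le c_{d,r}(1+\|x\|)^r\bar\omega_r.\tag{11}$$
For $\|x\|>1$, divide the segment from $z$ to $z-hx$ into $\lceil r\|x\|\rceil$ equal steps. The first $r$ points lie in the ball, and every $r$-th difference of $g-P$ along the segment is at most $\bar\omega_r$ in modulus. Summing $r$ times proves (11).

Since $r\le k$, the vanishing moments give $\int P(z-hx)K_{\bar\psi}(x)dx=P(z)$. The bias bound now follows from (11) and (9) with $A=2$.

**Second moment.** By (9) and (10), $\|\hat g-g(z)\|\le c_dL_eh\,e^{2\|Z-z\|/h}$. The variable $\|Z-z\|$ has mean at most $4/\sqrt m$. It is a function of $m$ independent draws, each of which can change it by at most $8/m$. Put $t=1/(h\sqrt m)$. The bounded differences inequality gives
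$$\mathbb Ee^{4\|Z-z\|/h}\le e^{16t+128t^2}\le e^{1/2+256t^2}\le\sqrt e\,n^{1/4},$$
because $t^2\le(\ln n)/1024$ by (7). ∎

### D. Proof of Theorem 4

Condition on $v_1,\dots,v_{t-1}$ and their reports. Then $w_t$ is fixed, $v_t$ is uniform on at least $n/2$ unused nodes, and the reports of these nodes are independent of the past.

The deviations $g_v(w_t,z_v)-\nabla F(w_t)$ sum to zero over all labelled nodes. By Cauchy–Schwarz, their sum over the used nodes has norm at most $\sigma\sqrt{Tn}$. Over the unused nodes, their mean therefore has norm at most $2\sigma\sqrt{T/n}$, and their mean square is at most $2\sigma^2$. By Lemma 3, the conditional bias and variance of $\hat g_{v_t}(w_t)$, as an estimate of $\nabla F(w_t)$, are at most
$$B=c_{d,r}\bar\omega_r+2\sigma\sqrt{T/n},\qquad S=c_dL_e^2h^2n^{1/4}+4\sigma^2.$$
With $\eta=1/(L\sqrt T)\le1/L$, smoothness gives
$$\mathbb EF(w_{t+1})\le\mathbb EF(w_t)-\frac\eta2\mathbb E\|\nabla F(w_t)\|^2+\frac\eta2B^2+\frac{L\eta^2}2S.$$
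Summing over $t$ bounds the error by $B^2+(2LF_0+S)/\sqrt T$. The theorem follows from $n^{2/3}/2\le T\le n^{2/3}$. ∎
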